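\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\newcommand{\law}{\mathcal{L}}

\begin{document}

\title{Characterization of $m$-Approximability by Mixing and Partial Mixing Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotic theory for dependent functional data often assumes $m$-approximability: the observations are causal functions of i.i.d.\ inputs and forget the distant ones quickly. We ask which distributions have such a representation, and at what rate. Together with the absolute regularity coefficient $\beta(n)$ we use a partial mixing coefficient $\kappa(n)$, which measures the dependence between past and future given the $n$ observations between them. We show that a stationary sequence has a causal representation whose exact coupling rate is of a given polynomial or exponential order if and only if it is a function of a sequence whose $\beta+\kappa$ is of that order. The existence of a two-sided representation of that order is also equivalent. Only logarithmic factors are lost. This gives a sharp distributional criterion for $L^p$-$m$-approximability, a version for exponential Orlicz norms, and a time reversal theorem.
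\end{abstract}

\section{Introduction}
Serial dependence in functional data is usually described in one of two ways. The older one uses mixing coefficients \cite{ferraty06}. The other is the $L^p$-$m$-approximability of H\"ormann and Kokoszka \cite{hk10}, a relative of Wu's physical dependence \cite{wu05}. Lian \cite{lian12} extended it to Orlicz norms in order to study kernel and nearest neighbor regression with functional responses. Conditions of the second type support very precise results, including optimal strong approximations \cite{blw14} and Berry--Esseen bounds \cite{jirak16}. However, they concern a mechanism that generates the data, and are normally verified from a model equation. They can also be destroyed by discontinuous transformations. Since statistical conclusions depend only on the law of the data, one would like to know which laws are $m$-approximable. In \cite{hk10} the two descriptions are regarded as not directly comparable; see also \cite{andrews84,heinrichs26}.

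The existence of a causal representation is an old question of Wiener, and a trivial tail field is not enough \cite{rosenblatt09}. Even a uniformly ergodic autoregression may fail to be a causal function of its own innovations \cite{dt26}. Absolutely regular finite-valued sequences are two-sided functions of i.i.d.\ variables \cite{fo70}, but no rate comes with this result. For discrete $1$-dependent sequences, Spinka \cite{spinka20} obtains a two-sided coding whose radius exceeds $m$ with probability $O(1/m)$, which is not summable. The general causal constructions with fast rates that we know use regeneration. They apply to Markov chains \cite{nummelin84} and to chains whose transition probabilities depend weakly, in a uniform sense, on the remote past \cite{berbee87,cff02}.

In this paper we identify what has to be added to mixing. It is a coefficient $\kappa$ that is related to $\beta$ as partial autocorrelation is to autocorrelation. We prove that $\beta(n)+\kappa(n)=O(n^{-a})$ yields a causal representation in which resampling the past changes some observation after time $m$ with probability $O(m^{-a}\log m)$. No density, smoothness or uniformity is assumed, and the observations may be curves. Conversely, every sequence with such a representation, causal or not, is a function of a sequence with equally small coefficients. The same holds on the exponential scales that correspond to the Orlicz norms of \cite{lian12}.

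The proof first builds a two-sided representation by filling gaps at growing scales, and then makes it causal by measure preserving changes of the inputs. Gap filling is used in \cite{spinka20}. The idea that decay of correlations and an approximate Markov property together permit approximate local sampling appears, at a single scale, in work on quantum Gibbs states \cite{bk19}. Our marker sets adapt the ruling sets of \cite{aglp89}; see also \cite{hsw17}. Below, $C$ and $c$ are positive constants that may change from line to line.

\section{Representation of weakly dependent sequences}
\subsection{On the notions of approximability and partial mixing}
All random elements take values in standard Borel spaces, for example separable Hilbert spaces. Sequences are indexed by $\mathbb Z$, intervals are intervals of integers, and $X_J=(X_i)_{i\in J}$. We write $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$.

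A \textit{representation} of a stationary sequence $X$ is a sequence
\[F(\alpha)_i=h\big((\alpha_{i+j})_{j\in\mathbb Z}\big)\]
with the law of $X$, where the $\alpha_i$ are i.i.d.\ and $h$ is measurable. We then identify $X$ with $F(\alpha)$. The representation is \textit{causal} if $h$ uses only $j\le0$. Let $X'$ be the output when the $\alpha_j$, $j\le0$, are replaced by independent copies, and $X''$ the output when this is done for $j\ge0$. In the causal case $X'_m$ is the variable denoted by $X_m^{(m)}$ in \cite{hk10,lian12}.

For convex, strictly increasing $\psi$ with $\psi(0)=0$, the Orlicz norm is $\|Y\|_\psi=\inf\{t>0:E\psi(\|Y\|/t)\le1\}$. The cases of interest are $\psi(x)=x^p$, which gives the $L^p$ norm, and $\psi_r(x)=\exp\{x^r\}-1$, where $p,r\ge1$.

\begin{defi}\label{def:app}
A sequence $X$ in a separable Banach space, with $\|X_0\|_\psi<\infty$, is $\psi$-$m$-approximable with decay rate $\gamma_k$ if it has a causal representation with $\sum_{m\ge k}\|X_m-X_m'\|_\psi=O(\gamma_k)$, the series being finite. A sequence in any space is hereditarily $\psi$-$m$-approximable if it has one causal representation in which $\sum_m\|g(X_m)-g(X'_m)\|_\psi<\infty$ for every bounded measurable real function $g$.
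\end{defi}

The first notion is that of \cite{lian12}. The second asks that approximability survive measurable transformations, as mixing does. For finite-valued sequences they coincide.

\begin{defi}\label{def:coef}
The coupling rate of a representation is $\Delta=\Delta_++\Delta_-$, where for $m\ge1$
\[\Delta_+(m)=P(X_{\ge m}\ne X'_{\ge m}),\qquad \Delta_-(m)=P(X_{\le -m}\ne X''_{\le -m}).\]
The mixing and partial mixing coefficients of a stationary sequence $W$ are
\begin{eqnarray*}
\beta(n)&=&E\tv{\law(W_{>n}\mid W_{\le0})-\law(W_{>n})},\\
\kappa(n)&=&E\tv{\law(W_{>n}\mid W_{\le n})-\law(W_{>n}\mid W_{[1,n]})}.
\end{eqnarray*}
We put $\tau=\beta+\kappa$.
\end{defi}

For causal representations $\Delta_-=0$. The coefficient $\beta$ is the usual one of absolute regularity, with its argument shifted by one. The coefficient $\kappa(n)$ is the expected distance between the conditional law of $(W_{\le0},W_{>n})$ given $W_{[1,n]}$ and the product of its marginals. Thus both are invariant under time reversal.

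\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] For probability measures $\mu,\mu'$ and probability kernels $K,K'$,
\[\textstyle\int\tv{K-K'}\,d\mu\le2\tv{\mu\otimes K-\mu'\otimes K'}.\]
\item[(ii)] $X_{\ge s}$ equals a function of $\alpha_{>s-n}$ except with probability $\Delta_+(n)$, and $X_{\le t}$ equals a function of $\alpha_{<t+n}$ except with probability $\Delta_-(n)$. Also $X_{[s,t)}$ equals a function of $\alpha_{[s-n,t+n)}$ except with probability $\Delta(n)$.
\item[(iii)] If $1\le p<q\le\infty$, then $\|X_m-X_m'\|_p\le2\|X_0\|_q\,\Delta(m)^{1/p-1/q}$. If $\|X_0\|\le B$, then $\|X_m-X'_m\|_\psi\le2B/\psi^{-1}(1/\Delta(m))$.
\end{enumerate}
\end{lem}
\textit{Proof.} The left side of (i) is $\tv{\mu\otimes K-\mu\otimes K'}$, which is at most $\tv{\mu\otimes K-\mu'\otimes K'}+\tv{\mu-\mu'}$. For (ii), resample the inputs outside the stated range and use Fubini's theorem to freeze the new inputs at a suitable value. Part (iii) follows from H\"older's inequality and $\|I_A\|_\psi=1/\psi^{-1}(1/P(A))$. $\Box$

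\subsection{The equivalence theorem and approximation rates}
We say that $x(n)$ has \textit{polynomial order} $a>0$ if $x(n)=O(n^{-a}(\log n)^\lambda)$ for some $\lambda\ge0$. It has \textit{exponential order} $\theta>0$ if $x(n)=O(\exp\{-n^\theta/(\log n)^\lambda\})$ for some $\lambda\ge0$. Our main result is the following.

\begin{thm}\label{thm:main}
Fix a polynomial or an exponential order. For a stationary sequence $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ has the law of $(g(W_i))$, where $g$ is measurable and $W$ is a stationary sequence for which $\beta+\kappa$ has this order.
\item[(b)] $X$ has a representation whose coupling rate has this order.
\item[(c)] $X$ has a causal representation whose coupling rate has this order.
\end{enumerate}
In the polynomial case, (a) and (b) are equivalent with the same $\lambda$, and they imply (c) with $\lambda+1$.
\end{thm}

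\begin{rmk}
The function $g$ is needed in (a). If $X_i=\alpha_i-\alpha_{i-1}$ with standard normal $\alpha_i$, then $\Delta(2)=0$. By the law of large numbers $\alpha_n$ is a function of $X_{\le n}$ and also of $X_{>n}$, while its law given $X_{[1,n]}$ is continuous. So $X$ itself has $\kappa(n)=1$. The coefficient $\kappa$ is needed as well, by Proposition \ref{prop:need}.
\end{rmk}

\begin{rmk}
The implication from (b) to (c) depends on exact agreement. For fair bits $\alpha_i$, the sequence $X_i=\sum_{j\ge0}2^{-j-1}\alpha_{i+j}$ forgets distant inputs geometrically fast in every norm. But $X_{i+1}=2X_i$ modulo $1$, so the zero-one law excludes a causal representation.
\end{rmk}

\begin{rmk}
We do not know whether the logarithmic losses are necessary. In particular, geometric decay of $\tau$ gives $\Delta(m)=O(\exp\{-m/(\log m)^C\})$, which falls short of a geometric rate.
\end{rmk}

\textbf{A sufficient condition.} Theorem \ref{thm:main} and Lemma \ref{lem:basic} (iii) immediately give a criterion that involves only the law of the data.

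\begin{cor}\label{cor:suff}
Let $X_i=g(W_i)$, where $g$ is a measurable map into a separable Banach space.
\begin{enumerate}
\item[(i)] Suppose that $\tau(n)=O(n^{-a})$ and $\|X_0\|_q<\infty$. Let $1\le p<q\le\infty$ and $d=1/p-1/q$. If $ad>1$, then $X$ is $L^p$-$m$-approximable with $\gamma_k=k^{1-ad}(\log k)^d$.
\item[(ii)] If $g$ is bounded and $\tau$ has exponential order $\theta>r\ge1$, then $X$ is $\psi_r$-$m$-approximable with $\gamma_k=k^{1-\theta/r}(\log k)^C$.
\end{enumerate}
\end{cor}

The condition $ad>1$ is sharp by Proposition \ref{prop:sharp}. In the regression model of \cite{lian12}, with noise independent of the predictors, the corollary (with $p\ge2$ in (i)) verifies the assumption on the noise without any model equation for it. Other results transfer in the same way. For instance, \cite{jirak16} proves the Berry--Esseen rate $n^{-1/2}$ for centered real causal sequences with a finite third moment and positive long-run variance, under a condition implied by $\sum_m m^2\|X_m-X'_m\|_3<\infty$. This sum is finite for every bounded measurable $g$ when $a>9$.

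\medskip
\textbf{A necessary and sufficient condition.} Ordinary approximability does not imply mixing \cite{andrews84}, so Corollary \ref{cor:suff} has no general converse. The hereditary notion does have one.

\begin{cor}\label{cor:char}
A stationary sequence is hereditarily $L^p$-$m$-approximable for every $p$ if and only if (a) holds for every polynomial order. For $r_0>1$, it is hereditarily $\psi_r$-$m$-approximable for every $1\le r<r_0$ if and only if (a) holds for every exponential order $\theta<r_0$. In particular, both properties are invariant under time reversal.
\end{cor}
\textit{Proof.} Sufficiency follows from (c) and Lemma \ref{lem:basic} (iii). Conversely, let $X$ be hereditarily $\psi$-$m$-approximable and put $\delta(m)=P(X_m\ne X_m')$. By the uniform boundedness principle,
\[\textstyle\sum_m\|g(X_m)-g(X'_m)\|_\psi\le C\sup|g|.\]
For a finite partition with cells $B$, the probability that $X_m$ and $X_m'$ lie in different cells is $1-\sum_BE[P(X_0\in B\mid\alpha_{(-m,0]})^2]$. This is nonincreasing in $m$, and it increases to $\delta(m)$ along refining partitions that separate points. So $\delta$ is nonincreasing.

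Given $N$, choose a partition for which this probability is at least $\delta(m)/2$ for all $m\le N$. Let $g$ assign independent random signs to its cells. As a function of the signs, $P(g(X_m)\ne g(X'_m))$ is at most $\delta(m)$ and has mean at least $\delta(m)/4$. It is therefore at least $\delta(m)/8$ with probability at least $1/8$. Averaging over the signs and using the concavity of $\psi^{-1}$, we get $\sum_{m\le N}1/\psi^{-1}(1/\delta(m))\le32C$. A summable nonincreasing sequence is $o(1/m)$. Hence $\Delta(m)\le\sum_{i\ge m}\delta(i)\le\sum_{i\ge m}1/\psi(i)$ for large $m$, and Theorem \ref{thm:main} gives (a). $\Box$

\subsection{On the size of $\beta$ and $\kappa$ in examples}
\textbf{Markov chains.} Here $\kappa=0$, so Theorem \ref{thm:main} requires only a mixing rate. Such chains show that Corollary \ref{cor:suff} (i) cannot be extended.

\begin{prop}\label{prop:sharp}
Let $1\le p<q\le\infty$ and $a(1/p-1/q)=1$. There is a real stationary sequence with $\tau(n)=O(n^{-a})$ and $\|X_0\|_q<\infty$ that is not $L^p$-$m$-approximable.
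\end{prop}
\textit{Proof.} Let $W$ be the chain on $(0,1]$ that stays at $x$ with probability $1-x$, and otherwise draws a new state with density $(a+1)y^a$. Its stationary density is $ax^{a-1}$, and $\beta(n)=O(n^{-a})$ by \cite{dmr94}. Put $g(x)=x^{-a/q}/\log(A/x)$, with $A$ so large that $g$ is strictly monotone. Then $X_i=g(W_i)$ is in $L^q$, and any causal representation of $X$ is one of $W$. The event $\{W_0\le1/m\}$ has probability $m^{-a}$. Given this event, $W_m=W_0$ with probability at least $1/4$ when $m\ge2$. Moreover $W'_m\ge8^{-1/a}$ with probability $7/8$, since $W_m'$ is independent of $W_0$. Thus for large $m$,
\[\|X_m-X_m'\|_p\ge(m^{-a}/8)^{1/p}\,|g(1/m)-g(8^{-1/a})|\ge c/(m\log m).\quad\Box\]

\textbf{Gaussian sequences.} Let $I_j$ be the conditional mutual information of $W_0$ and $W_j$ given $W_{(0,j)}$. Pinsker's inequality and the chain rule give, for any stationary $W$,
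\begin{equation}\label{eqn:info}
\kappa(n)^2\le\frac12\sum_{j>n}(j-n)I_j.
\end{equation}
In the real Gaussian case $I_j=-\frac12\log(1-\phi_j^2)$, where $\phi_j$ is the partial autocorrelation.

\begin{prop}\label{prop:gauss}
Let $W$ be real, stationary and Gaussian, with spectral density bounded away from zero. If its autocorrelations and partial autocorrelations are $O(j^{-s})$ with $s>1$, then $\tau(n)=O(n^{1-s})$. Hence $W$ is hereditarily $L^p$-$m$-approximable for $1\le p<s-1$.
\end{prop}
\textit{Proof.} For $\kappa$ use (\ref{eqn:info}). A finite section of $(W_{\le0},W_{>n})$ has covariance $\Sigma+B$, where $\Sigma\ge cI$ is block diagonal and the cross terms $B$ have Hilbert--Schmidt norm $O(n^{1-s})$. Its relative entropy with respect to the product law is $-\frac12\log\det(I+\Sigma^{-1/2}B\Sigma^{-1/2})$. Since $\Sigma^{-1}B$ has trace zero, this is $O(n^{2-2s})$ uniformly in the section. Pinsker's inequality now bounds $\beta$. $\Box$

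\medskip
\textbf{Categorical time series.} The next result includes variations of size $k^{-s}$ with $1/2<s<1$, which are too large for the regenerative construction of \cite{cff02}. Its proof uses the block coupling idea of \cite{jop12,gt22}.

\begin{prop}\label{prop:cat}
Let $W$ be stationary and finite-valued, with transition probabilities given the whole past bounded away from zero. Suppose that they differ by $O(k^{-s})$, $s>1/2$, uniformly over pasts that share their last $k$ symbols. Then $W$ has a causal representation with $\Delta(m)=O(m^{1/2-s}\log m)$.
\end{prop}
\textit{Proof.} Put $a=s-1/2$. If two pasts share their last $n$ symbols, the laws of their futures have relative entropy at most $C\sum_{k\ge n}k^{-2s}$. So they are at distance at most $Cn^{-a}$, and $\kappa(n)=O(n^{-a})$.

Starting from two arbitrary pasts, couple maximally successive blocks of lengths $n_0,n_0,2n_0,4n_0,\ldots$, and begin a new attempt after any block with a disagreement. Fix $n_0$ large. Given the history, an attempt lasts forever with probability at least some $c>0$, and it fails after more than $t$ steps with probability at most $Ct^{-a}$. A disagreement after time $n$ requires that, for some $j$, the $j$th attempt fail after more than $n/(2j^2)$ steps. Hence $\beta(n)\le C\sum_j(1-c)^{j-1}(j^2/n)^a$. Apply Theorem \ref{thm:main}. $\Box$

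\medskip
\textbf{The role of $\kappa$.} The last example, based on the correlations of Popescu and Rohrlich \cite{pr94}, serves only to explain the form of condition (a).

\begin{prop}\label{prop:need}
There is a stationary sequence with $\beta(1)=0$ that has no representation with $\Delta(m)\to0$.
\end{prop}
\textit{Proof.} Take independent fair bits $x_i,y_i$. Given these, choose independently for each $s<t$ bits $A^{s,t}_s,\ldots,A^{s,t}_t$, uniformly subject to $\sum_iA_i^{s,t}=x_sy_t$ modulo $2$. Let $X_i$ list $x_i,y_i$ and all the $A_i^{s,t}$, indexed by $(i-s,t-i)$. Omitting $X_0$ removes every constraint with $s\le0\le t$, so $X_{<0}$ and $X_{>0}$ are independent.

Suppose that $\Delta(n)\to0$. Combine two independent versions of $\alpha_{\le-n}$ with two of $\alpha_{\ge n}$, keeping the middle inputs. With probability tending to one, $X_{\le0}$ depends only on which left version is used, and $X_{>0}$ only on which right version. Adding the four constraints for $s=-2n$, $t=2n$ then gives $(x_s^1+x_s^2)(y_t^1+y_t^2)=0$ modulo $2$. By Lemma \ref{lem:basic} (ii) these four bits are asymptotically independent and fair. So the equation fails with probability tending to $1/4$, a contradiction. $\Box$

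\section{Proofs}
We prove Theorem \ref{thm:main} in three steps; that (c) implies (b) is trivial. Three lemmas are stated and proved afterwards. Lemma \ref{lem:marker} supplies well spaced random sets. Lemmas \ref{lem:one} and \ref{lem:many} allow a rare event to be announced before it happens while the inputs keep their law. Put
\[\pi_b=\exp\{-2^b/6\},\qquad \omega(x)=x\log(e/x)\quad(0\le x\le1),\]
and $\omega(x)=1$ for $x>1$. The function $\omega$ is nondecreasing and $\omega(x)\le2\sqrt x$.

\medskip
\textit{Step 1: (b) implies (a). More precisely, $W_i=(\alpha_i,X_i)$ has $\tau(n)\le6\Delta(l)$, where $l=\lfloor n/2\rfloor\ge1$.}

By Lemma \ref{lem:basic} (ii), $W_{\le0}$ and $W_{>n}$ equal functions of $\alpha_{<l}$ and $\alpha_{>l}$, except with probabilities $\Delta_-(l)$ and $\Delta_+(l)$. These functions are independent, so $\beta(n)\le2\Delta(l)$.

Similarly, replace $X_{\le l}$ by a function $\hat X_{\le l}$ of $\alpha_{\le n}$, and $X_{>l}$ by a function $\hat X_{>l}$ of $\alpha_{\ge1}$, so that $\hat W=(\alpha,\hat X)$ satisfies $P(\hat W\ne W)\le\Delta(l)$. Given $\alpha_{[1,n]}$, the pairs $(\alpha_{\le0},\hat X_{\le l})$ and $(\alpha_{>n},\hat X_{>l})$ are independent. Further conditioning on $\hat X_{[1,l]}$ and $\hat X_{(l,n]}$ preserves this, since each is a function of one pair. Thus one kernel $K$ is the conditional law of $\hat W_{>n}$ both given $\hat W_{[1,n]}$ and given $\hat W_{\le n}$. By Lemma \ref{lem:basic} (i), each of the two conditional laws in the definition of $\kappa(n)$ is within expected distance $2\Delta(l)$ of $K(W_{[1,n]})$. Hence $\kappa(n)\le4\Delta(l)$.

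\medskip
\textit{Step 2: (a) implies (b).}

It suffices to represent $W$, whose law we call $Q$. Put $L_k=20^k$, $\tau_0=1$ and $\tau_k=\tau(L_k)$ for $k\ge1$. Take independent sets $M_k$, $k\ge1$, from Lemma \ref{lem:marker} (ii), with spacings in $[2L_k,4L_k)$, and condition on them. Call the intervals $[x,x+L_k)$, $x\in M_k$, the $k$-\textit{islands}, and the intervals between them the $k$-\textit{gaps}. A $k$-gap has length at least $L_k$.

For each choice of lengths, fix a version $K$ of the conditional law under $Q$ of the values on a gap given the values on its two neighboring islands. Define a law $Q^k$ as follows. The $k$-islands are independent, each with its law under $Q$, and the $k$-gaps are then filled independently using $K$.

Read from left to right, $Q^k$ appends a gap and the next island by a kernel that depends only on the current island. If everything up to the end of that island is distributed as under $Q$, one such step gives a law within $\kappa(L_k)+\beta(L_k)$ of the correct one. The first term accounts for ignoring what precedes the current island, and the second for drawing the next island independently of it. Kernels do not increase total variation, so these errors add. For every interval $J$ we obtain
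\begin{equation}\label{eqn:close}
\tv{Q^k_J-Q_J}\le(|J|/L_k+2)\,\tau_k.
\end{equation}

We now couple sequences $Z^k$ with laws $Q^k$. The random choice for a $k$-island or $k$-gap with left endpoint $i$ uses its own uniform variable $U_{k,i}$, and translated configurations use the same rule. Let $Z^0$ be constant and sample $Z^1$ directly. For $k\ge1$ the law $Q^k$ has two exact properties.

First, its restrictions to the different $(k+1)$-islands are independent. Indeed, each is built from the $k$-islands and $k$-gaps within distance $4L_k$ of it, and the $(k+1)$-islands are at least $20L_k$ apart. Second, given these restrictions, its restrictions to the $(k+1)$-gaps are independent, with conditional laws $K'$ that depend only on the two neighboring islands. This holds because every $(k+1)$-island contains a $k$-island, and the two sides of a $k$-island are conditionally independent given its values.

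To obtain $Z^{k+1}$, first couple the values of $Z^k$ on each $(k+1)$-island maximally with their law under $Q$. Then, given the old and new island values, couple the values on each $(k+1)$-gap maximally from $K'(\mbox{old neighbors})$ to $K(\mbox{new neighbors})$. By the two properties, $Z^{k+1}$ has exactly the law $Q^{k+1}$.

A $(k+1)$-gap and its two neighbors have total length at most $100L_k$, so (\ref{eqn:close}) applies to them with the bound $\eta=102\tau_k$. An island is changed with probability at most $\eta$. By Lemma \ref{lem:basic} (i), a gap is changed with probability at most $2\eta+2\eta$. Therefore, for $k\ge0$ and $|J|\ge L_{k+1}$,
\begin{equation}\label{eqn:change}
P(Z^{k+1}_J\ne Z^k_J\mid M_1,M_2,\ldots)\le C\tau_k|J|/L_{k+1}.
\end{equation}
Since $\sum_k\tau_k<\infty$, each $Z_i^k$ is almost surely constant for large $k$. By (\ref{eqn:close}) the limit $Z$ has law $Q$. It is a representation whose input at time $i$ consists of the $U_{k,i}$ and the time $i$ inputs of the sets $M_k$.

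It remains to bound the coupling rate. By induction, $Z^k_i$ depends only on the uniform variables and the points of $M_1,\ldots,M_k$ within distance $10L_k$ of $i$. Resample the inputs at times $\le0$. Let $R_k\ge0$ be the smallest integer such that $M_1,\ldots,M_k$ are unchanged on $(R_k,\infty)$. Put $H_k=R_k+10L_k$ and $H_0=0$. Then $Z^k$ is unchanged on $(H_k,\infty)$. Summing the bound of Lemma \ref{lem:marker} (ii) over the levels up to $k$ gives, uniformly in $k$,
\[P(H_k>xL_k)\le C\exp\{-2^{c\sqrt x}\}.\]
Suppose that $Z_i$ is changed for some $i\ge m$, and let $j$ be the largest index with $H_j<i$. Then, in one of the two copies, $Z^{k+1}_i\ne Z_i^k$ for some $k\ge j$. For this $k$ we have $m\le i\le H_{k+1}$. Conditioning on the sets of both copies and using (\ref{eqn:change}), we get
\begin{equation}\label{eqn:two}
\Delta_+(m)\le C\sum_{k\ge0}\tau_k\,E\Big[\frac{H_{k+1}}{L_{k+1}}I\{H_{k+1}\ge m\}\Big]\le C\sum_{k\ge0}\tau_k\exp\{-2^{c\sqrt{m/L_k}}\}.
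\end{equation}
The same argument bounds $\Delta_-(m)$.

In the polynomial case, the terms with $L_k\ge m$ sum to $O(m^{-a}(\log m)^\lambda)$. So do the others, because for them $\tau_k\le Cm^{-a}(\log m)^\lambda(m/L_k)^a$. In the exponential case, the terms with $L_k\le m/(\log m)^3$ sum to $O(\exp\{-m^\theta\})$, and the remaining $\tau_k$ have a sum of exponential order $\theta$.

\medskip
\textit{Step 3: (b) implies (c).}

Let $X=F(\alpha)$ be the given representation. A \textit{scheme of range} $\rho$ consists of an i.i.d.\ sequence $v$ and two sequences $\Phi(v),G(v)$, whose $i$th terms are fixed measurable functions of $v_{(i-\rho,i]}$, such that $\Phi(v)$ has the law of $\alpha$. We regard $G(v)$ as a causal guess for $F(\Phi(v))$, which has the law of $X$. The \textit{error} of the scheme is
\[\varepsilon=P\big(G(v)_{[1,\rho]}\ne F(\Phi(v))_{[1,\rho]}\big).\]
We claim that for every integer $b\ge1$ there is a scheme $(\tilde v,\tilde\Phi,\tilde G)$ of range $\tilde\rho=1000b\rho$, where $\tilde v$ is $v$ with independent components adjoined, such that
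\begin{eqnarray}
\tilde\varepsilon&\le&Cb\,(\Delta(\rho)+\pi_b\varepsilon),\label{eqn:err}\\
P\big(\tilde G(\tilde v)_{[1,\tilde\rho]}\ne G(v)_{[1,\tilde\rho]}\big)&\le&Cb\,\omega(60b\varepsilon+\Delta(\rho)).\label{eqn:move}
\end{eqnarray}
Here $C$ is an absolute constant.

To construct it, take $M$ from Lemma \ref{lem:marker} (i) with $L=10\rho$, built from inputs $\zeta$ independent of $v$, and condition on $M$. Put $D=2(2b+1)L\le60b\rho$. Call an interval $[x,x')$ between consecutive points of $M$ \textit{short} if $x'-x\le D$. The \textit{targets} are the intervals $[x-\rho,x)$ for $x\in M$, and the intervals $[x,x'-\rho)$ for short $[x,x')$. They are disjoint and cover all short intervals.

For a target $J=[s,t)$, Lemma \ref{lem:basic} (ii) gives a function $F_J$ of $\alpha_{[s-\rho,t+\rho)}$ that equals $F(\alpha)_J$ except with probability $\Delta(\rho)$. We use the same function for all translates of $J$. The event
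\[E_J=\{v:G(v)_J\ne F_J(\Phi(v))\}\]
depends only on $v_{(s-2\rho,t+\rho)}$, and its probability is at most $\eta=60b\varepsilon+\Delta(\rho)$.

We apply Lemma \ref{lem:many} twice. The first application is to $v$, with active intervals $[x-3\rho,x+\rho)$, events $E_{[x-\rho,x)}$ and $w=0$. It gives a causal map $T_1(v,\xi)$, which acts on each active interval separately because no two of them are adjacent. The second application is to the i.i.d.\ sequence $(v,\xi)$, with the short intervals active, $w=3\rho$, and events
\[\{(v,\xi):T_1(v,\xi)\in E_{[x,x'-\rho)}\}.\]
Such an event has probability at most $\eta$. Since $T_1$ is causal, it depends only on $(v,\xi)_{[x-3\rho,x')}$. Up to translation it is determined by $x'-x$. We obtain a causal map $T_2(v,\xi,\xi')$, and put
\[v^*=T_1(T_2(v,\xi,\xi')).\]
Given $M$, the sequence $v^*$ has the law of $v$. In particular it is independent of $M$.

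Define $\tilde\Phi=\Phi(v^*)$. Define $\tilde G=F_J(\Phi(v^*))$ on each target $J$ whose active interval is announced, and $\tilde G=G(v^*)$ everywhere else. If the interval is not announced, then $v^*\notin E_J$. So almost surely
\begin{equation}\label{eqn:target}
\tilde G_J=F_J(\Phi(v^*))\quad\mbox{for every target }J.
\end{equation}

This definition is causal given $M$. If $T_1$ announces $[x-3\rho,x+\rho)$, then $v^*$ on that interval is known at time $x-3\rho$. If $T_2$ announces $[x,x')$, then its output before $x'$ is known at time $x$, and hence so is $v^*$ before $x'$. In both cases $F_J(\Phi(v^*))$ is known when $J$ begins. By Lemma \ref{lem:many}, $\tilde\Phi_i$ and $\tilde G_i$ use only $(v,\xi,\xi')$ on $(i-6D,i]$ and the points of $M$ within distance $7D$ of $i$. Those points are determined by $\zeta$ within distance $8D$ of $i$. Setting $\tilde v_i=(v_i,\xi_i,\xi_i',\zeta_{i+8D})$ therefore gives a scheme of range $\tilde\rho\ge16D+1$.

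At most $Cb$ targets meet $[1,\tilde\rho]$, and by (\ref{eqn:target}) each contributes at most $\Delta(\rho)$ to $\tilde\varepsilon$. If the targets do not cover $[1,\tilde\rho]$, then $M$ misses one of a bounded number of fixed intervals of length $D/2$. This has probability at most $C\pi_b$. As $v^*$ is independent of $M$, the uncovered sites then contain an error with conditional probability at most $1000b\varepsilon$. This proves (\ref{eqn:err}).

Next suppose that no active interval meeting $(-\rho,\tilde\rho]$ is announced or altered by either map. Then $v^*=v$ on $(-\rho,\tilde\rho]$, and $\tilde G=G(v^*)=G(v)$ on $[1,\tilde\rho]$. There are at most $Cb$ such intervals, and each map receives an input with the correct law. So Lemma \ref{lem:many} (iii) gives (\ref{eqn:move}), and the claim is proved.

Start with $v^0=\alpha$, $\Phi_0$ the identity, $G_0$ constant and $\rho_0=2$. Apply the claim repeatedly with integers $b_k$, obtaining ranges $\rho_k$, errors $\varepsilon_k$ and guesses $Y^k=G_k(v^k)$. All the $Y^k$ are causal functions of one i.i.d.\ sequence, which collects the components of the $v^k$. Let $c_k=P(Y^{k+1}_{[1,\rho_{k+1}]}\ne Y^k_{[1,\rho_{k+1}]})$.

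Suppose that $\sum_kc_k<\infty$ and $\varepsilon_k\to0$. Then each $Y^k_i$ is eventually constant, and the limit $Y$ is a causal representation of $X$. Resampling the inputs at times $\le0$ does not affect $Y^k_i$ for $i\ge\rho_k$. As in Step 2, the coupling rate of $Y$ therefore satisfies
\begin{equation}\label{eqn:final}
\Delta_Y(m)\le2\sum_{k:\,\rho_{k+1}>m}c_k,\qquad m\ge2.
\end{equation}

In the polynomial case take $b_k=b$, so large that $Cb\pi_b(1000b)^a\le1/2$ for the constant in (\ref{eqn:err}). Then $z_k=\varepsilon_k\rho_k^a/(\log\rho_k)^\lambda$ satisfies $z_{k+1}\le C'+z_k/2$, so it is bounded. By (\ref{eqn:move}), $c_k=O(\rho_k^{-a}(\log\rho_k)^{\lambda+1})$. Now (\ref{eqn:final}) gives $\Delta_Y(m)=O(m^{-a}(\log m)^{\lambda+1})$.

In the exponential case take $b_k=\lceil\theta\log_2\rho_k\rceil+3$, so that $\pi_{b_k}\le\exp\{-\rho_k^\theta\}$. Then (\ref{eqn:err}) gives $\varepsilon_k\to0$, and together with (\ref{eqn:move}) it gives
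\[c_k\le Cb_k^2\big(\Delta(\rho_{k-1})+\exp\{-\rho_{k-1}^\theta\}\big)^{1/2},\qquad k\ge1.\]
Since $\rho_{k-1}\ge c\rho_{k+1}/(\log\rho_{k+1})^2$, the right side of (\ref{eqn:final}) has exponential order $\theta$. This completes the proof of Theorem \ref{thm:main}. $\Box$

\begin{lem}\label{lem:marker}
For integers $L,b\ge1$, the following random subsets of $\mathbb Z$ can be obtained as shift equivariant functions of an i.i.d.\ sequence $\zeta$.
\begin{enumerate}
\item[(i)] A set whose points are at least $L$ apart, whose indicator at $i$ depends only on $\zeta$ within distance $(b+1)L$ of $i$, and which misses a given interval of length $(2b+1)L$ with probability at most $\pi_b$.
\item[(ii)] A set with all spacings in $[L,2L)$, such that resampling $\zeta_{\le0}$ changes it on $[xL,\infty)$ with probability at most $C\exp\{-2^{c\sqrt x}\}$. The same holds with left and right exchanged, and the constants do not depend on $L$.
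\end{enumerate}
\end{lem}
\textit{Proof.} (i) Mark sites independently with probability $1/(2L)$, and keep the marks with no other mark at distance less than $L$. A given interval of length $L$ contains a kept mark with probability $\frac12(1-\frac1{2L})^{2L-2}>1/6$.

Define the merge of two $L$-separated sets $A,B$ as $A\cup\{x\in B:\mathrm{dist}(x,A)\ge L\}$. It is $L$-separated, and every point of $A\cup B$ is at distance less than $L$ from it. Merge $2^b$ independent sets of kept marks along a binary tree of depth $b$. Each round adds at most $L$ to the radius of dependence. The result meets an interval of length $(2b+1)L$ whenever one of the original sets meets its middle $L$ sites. This fails with probability at most $(5/6)^{2^b}\le\pi_b$.

(ii) Take independent sets $M^{(b)}$, $b\ge1$, from (i), and let $S_0=\emptyset$. To obtain $S_b$, merge $S_{b-1}$ with $M^{(b)}$. Then cut each spacing of length at most $20bL$, by a fixed rule, into pieces with lengths in $[L,2L)$. The sets $S_b$ increase and are $L$-separated, and $S_b$ has radius of dependence at most $22b^2L$. Let $S=\bigcup_bS_b$.

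With probability at least $1-2\pi_b$, the set $M^{(b)}$ meets both intervals of length $(2b+1)L$ adjacent to $[i-L,i+2L]$. The merged set then has points on both sides of $[i,i+L]$ that are at most $(4b+7)L\le20bL$ apart. Between them all spacings of $S_b$ are less than $2L$, so no point is added there later. Thus $S$ has the required spacings almost surely, and $S=S_b$ on $[i,i+L]$ except with probability $2\pi_b$. If $22b^2<y$, resampling $\zeta_{\le0}$ therefore changes $S$ on $[yL,(y+1)L]$ with probability at most $4\pi_b$. Take the largest such $b$ and sum over integers $y\ge\lfloor x\rfloor$. The other side is treated in the same way. $\Box$

\medskip
The bound in the next lemma does not depend on $n$. This is possible because the coupling is causal in one direction only. For couplings that are causal in both directions, total variation can grow by a factor of order $n$ \cite{ahp25}.

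\begin{lem}\label{lem:one}
Let $V=(V_0,\ldots,V_n)$ be random, let $P(V\in E)\le\eta$, and let $\xi$ be an independent uniform variable. There are a flag $A\in\{0,1\}$ and a vector $V^*$ with $V_0^*=V_0$ such that:
\begin{enumerate}
\item[(i)] $V^*$ has the law of $V$, and $V_t^*$ is a function of $(\xi,V_0,\ldots,V_t)$;
\item[(ii)] $A=I\{V^*\in E\}$ almost surely, $A$ is a function of $(\xi,V_0)$, and on $\{A=1\}$ so is the whole vector $V^*$;
\item[(iii)] $P(A=1\mbox{ or }V^*\ne V)\le\omega(\eta)$.
\end{enumerate}
\end{lem}
\textit{Proof.} Split $\xi$ into a uniform variable $U$ and further independent variables, one for each draw below. Let $P_t$ be the law of $V_{[0,t]}$. Put $p_t=P(V\in E\mid V_{[0,t]})$ and $\bar p_t=\max_{s\le t}p_s$, and consider the measures
\[\mu_t=(1-p_t)P_t,\qquad \nu_t=(1-\bar p_t)P_t\le\mu_t.\]
Set $A=I\{U\le p_0\}$. On $\{A=1\}$, draw $V^*$ from the law of $V$ given $V_0$ and $V\in E$. This part contributes $I_EP_n$ to the law of $V^*$.

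On $\{A=0\}$ we arrange by induction that $V^*_{[0,t]}$ has the subprobability law $\mu_t$, which is true for $t=0$. On $\{U>\bar p_t\}$ put $V^*_t=V_t$. All earlier terms were copied too, so this event contributes $\nu_t$. By the martingale property, $\mu_{t-1}$ is the marginal of $\mu_t$. Hence, on the rest of $\{A=0\}$, the law of $V^*_{[0,t-1]}$ is the marginal of the nonnegative measure $\mu_t-\nu_t$. There we draw $V_t^*$ from the conditional law of the last coordinate under $\mu_t-\nu_t$. The total is $\mu_t$, as required.

Since $\mu_n=I_{E^c}P_n$, (i) and (ii) follow. By Doob's maximal inequality, the probability in (iii) is at most
\[P(U\le\bar p_n)=\int_0^1P(\bar p_n\ge x)\,dx\le\int_0^1\min(1,\eta/x)\,dx=\omega(\eta).\quad\Box\]

\begin{lem}\label{lem:many}
Let $v$ be i.i.d., and let $\xi$ be an independent i.i.d.\ uniform sequence. Partition $\mathbb Z$ into consecutive finite intervals $I_r$. Some of them, each of length at most $D$, are called active. For each active $I_r$, let $E_r$ be an event of probability at most $\eta$ that depends only on the values of $v$ on $I_r$ and on the last $w\le D$ sites of $I_{r-1}$. Then there are a map $v^*=T(v,\xi)$ and a rule declaring some active intervals announced, such that:
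\begin{enumerate}
\item[(i)] $v^*$ has the law of $v$, it equals $v$ on inactive intervals, and $v_i^*$ is a function of $(v,\xi)_{(i-4D,i]}$;
\item[(ii)] almost surely, $v^*\in E_r$ implies that $I_r$ is announced. With $s=\min I_r$, the variables $(v,\xi)_{[s-3D,s]}$ determine whether $I_r$ is announced and, if it is, all of $v^*_{I_r}$;
\item[(iii)] $P(I_r\mbox{ is announced or }v^*_{I_r}\ne v_{I_r})\le4\omega(\eta)$.
\end{enumerate}
The construction on $I_r$ commutes with translations. It involves only the lengths and events of the run of consecutive active intervals ending at $I_r$, going back no further than $I_{r-3}$. If $I_{r-1}$ is inactive and $w=0$, it uses only $(v,\xi)_{I_r}$.
\end{lem}
\textit{Proof.} Write $B_r=v_{I_r}$. For active $r$, split $\xi_{\min I_r}$ into two independent parts. One produces a spare block $\tilde B_r$ with the law of $B_r$, and the other serves as the uniform variable of Lemma \ref{lem:one}. For inactive $r$ put $\tilde B_r=B_r^*=B_r$.

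For active $r$, run the rule of Lemma \ref{lem:one} for $E_r$ on $B_r$ twice. In the first run $V_0$ consists of the last $w$ entries of $B_{r-1}$, and in the second of those of $\tilde B_{r-1}$. Call $r$ \textit{risky} if it is active and at least one run raises the flag or alters $B_r$. This has probability at most $2\omega(\eta)$, and it is decided by the end of $I_r$.

Now define the output $B_r^*=v^*_{I_r}$ for active $r$. If $r-1$ is risky, announce $I_r$ and put $B_r^*=\tilde B_r$. If $r-1$ is not risky, use the second run when $r-2$ is risky and the first run otherwise, and announce $I_r$ when the chosen run raises its flag.

When $r-1$ is not risky, the same rule gives $B_{r-1}^*=\tilde B_{r-1}$ if $r-2$ is risky and $B^*_{r-1}=B_{r-1}$ otherwise. So the chosen run always takes $V_0$ from the actual output $B_{r-1}^*$. Lemma \ref{lem:one} (ii) now gives the first assertion of (ii). All the assertions about dependence can be read off from the definition.

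Given the variables before $I_r$, the choice among the three cases and the value of $V_0$ are fixed. In each case $B_r^*$ then has the law of $B_r$. For the two runs this follows from Lemma \ref{lem:one} (i), since $B_r$ is independent of $V_0$. The earlier outputs are functions of the variables before $I_r$, so $v^*$ has the law of $v$. Finally, the event in (iii) requires $r-1$ or $r$ to be risky. $\Box$

\end{document}
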